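# Locating Several Semi-Obnoxious Facilities: A Dichotomy for Semialgebraic Planar Norms and an Approximation Scheme in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate $p$ new facilities so as to minimize $g-h$, where $g$ and $h$ are the weighted sums of distances from attracting and from repulsive points to their nearest new facility. The number $p$ is part of the input.

For every planar norm with a semialgebraic unit ball, deciding whether the optimal value lies strictly below a threshold is NP-complete if the ball is a polygon. Otherwise it is complete for the existential theory of the reals. The data lie in a number field that depends only on the norm, and they are rational for the Euclidean norm. The problem is NP-hard already on a line.

In fixed dimension, for gauges of bounded distortion, distinct existing facilities and an objective that is bounded below, we give a randomized polynomial-time approximation scheme with error $\varepsilon(g+h)$.

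## Chapter 1. Introduction

In the classical Weber problem every customer wants the new facility nearby. Waste depots, transmitters and power plants are different, since they must be accessible to their users and are unwelcome to their neighbors. A standard model for such semi-obnoxious facilities gives positive weights to some distances and negative weights to others.

Wagner (2014) [19] studies this model for one new facility by means of Toland–Singer duality. For polyhedral gauges she obtains finite primal and dual grids containing optimal solutions, and hence exact algorithms. She leaves open round gauges, several new facilities and networks. Behind these questions lies a common one: how far does the reduction to finitely many convex problems extend, and what can replace it where it fails?

We answer this for several new facilities, where each existing facility interacts with its nearest new one.

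- For **polyhedral gauges** the reduction survives and places the problem in NP. The problem is NP-hard already on a line, and thus on a path network.
- For **every semialgebraic planar norm that is not polygonal**, the problem is $\exists\mathbb R$-complete, that is, as hard as solving arbitrary polynomial systems over the reals. Unless $\mathrm{NP}=\exists\mathbb R$, no discretization with efficiently checkable candidates exists. The data lie in a fixed number field, which is $\mathbb Q$ in the Euclidean case.
- In **fixed dimension**, bounded problems with distinct existing facilities and mixed gauges of bounded distortion can be solved in randomized polynomial time, up to an error of $\varepsilon$ times the total weighted distance.

Chapter 2 reviews earlier work. Chapter 3 states the model and the two main theorems, and Chapter 4 collects tools. Chapters 5 and 6 prove the two sides of the dichotomy. Chapter 7 presents the algorithm, and Chapter 8 concludes.

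## Chapter 2. Literature Overview and Classification

In the scheme of Hamacher and Nickel (1998) [8], our problem is of type $p/\mathbb R^n/w_m\gtrless0/\gamma_m/\Sigma$.

The **single-facility problem** is treated by Drezner and Wesolowsky (1991) [7], Chen, Hansen, Jaumard and Tuy (1992) [5], Nickel and Dudenhöffer (1997) [16] and Wagner (2014) [19].

**Several facilities with weights of both signs** have mainly been studied on networks. Burkard, Çela and Dollani (2000) [4] and Benkoczi, Bhattacharya and Breton (2006) [2] give polynomial algorithms for two facilities on trees. Kalcsics (2011) [9] derives a finite dominating set for general graphs. For the related ordered $p$-median problem, Puerto and Rodríguez-Chía (2005) [17] show that such sets may have to be exponentially large.

With **attraction only**, the planar problem is NP-hard by Megiddo and Supowit (1984) [13]. Existence and stability are studied by Long, Nam, Tai and Tammer (2026) [11]. Approximation schemes are due to Arora, Raghavan and Rao (1998) [1], Kolliopoulos and Rao (2007) [10] and Cohen-Addad, Feldmann and Saulpic (2021) [6], among others. We take dynamic programming over a randomly shifted dissection from [1], and bounding boxes of facilities appear in [10]. Our additional ingredient is an estimate for a randomly tilted dissection. It approximates each distance from both sides without changing the solution.

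**Hardness over the reals** goes back to Mnëv (1988) [15] and Shor (1991) [18]. Miltzow and Schmiermann (2021) [14] use Taylor expansions to obtain it from curved constraints. We also work with Taylor expansions, but must produce every constraint from an unconstrained sum of distances.

We know of no earlier $\exists\mathbb R$-hardness result or approximation scheme for the present model.

## Chapter 3. Formulation of the Location Problem

A *gauge* is the Minkowski functional of a convex body with the origin in its interior. Let $\overline A$ and $\underline A$ be finite families of attracting and repulsive facilities in $\mathbb R^n$, and let $A$ be their union. Each $a\in A$ has a weight $w_a>0$ and a gauge $\gamma_a$.

A *configuration* is a non-empty set $X\subseteq\mathbb R^n$ of at most $p$ points. Put
$$d_a(X):=\min_{x\in X}\gamma_a(x-a),\qquad g(X):=\sum_{a\in\overline A}w_ad_a(X),\qquad h(X):=\sum_{a\in\underline A}w_ad_a(X).$$
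We study
$$\inf_X F(X),\qquad F:=g-h. \tag{$P_p$}$$
Since each $a$ uses only one new facility, we may assume $p\le|A|$. The *threshold problem* asks, given $\alpha$, whether $F(X)<\alpha$ for some configuration $X$.

**Theorem 3.1. (Dichotomy)** Let all existing facilities use one fixed norm on $\mathbb R^2$ whose unit ball is semialgebraic, defined with rational coefficients. There is a real number field $\mathbb F$, depending only on the norm, such that the following holds for data in $\mathbb F$.

1. If the unit ball is a polygon, the threshold problem is NP-complete.
2. Otherwise it is $\exists\mathbb R$-complete. It remains hard when $\alpha=F(X^0)$ for a given configuration $X^0$ that is either globally optimal or not even locally optimal.

For the Euclidean norm and for polygons with rational vertices, one can take $\mathbb F=\mathbb Q$.

**Theorem 3.2. (Approximation Scheme)** Fix $n$, $\kappa\ge1$ and $\varepsilon\in(0,1]$. Consider rational instances whose gauges satisfy
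$$\|x\|_2/\kappa\le\gamma_a(x)\le\kappa\|x\|_2$$
and can be evaluated to prescribed accuracy in polynomial time. Assume that the existing facilities are pairwise distinct and that $F$ is bounded below. Then a randomized polynomial-time algorithm returns a configuration $X$ such that, with probability at least $1/2$,
$$F(X)\le(1+\varepsilon)g(Y)-(1-\varepsilon)h(Y)\qquad\text{for all configurations }Y.$$
The same holds if $X$ and $Y$ are restricted to a given finite set of rational candidate sites.

If an optimal $Y$ satisfies $h(Y)\le(1-\delta)g(Y)$, this gives the ratio $1+2\varepsilon/\delta$. Without such a condition no finite ratio is achievable unless $\mathrm P=\mathrm{NP}$, by Theorem 5.2.

## Chapter 4. Preliminaries

We write $t_+=\max\{t,0\}$. Elements of a fixed number field are encoded in a fixed basis over $\mathbb Q$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of systems of polynomial equations and inequalities over the reals. It contains NP.

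**Theorem 4.1.** [15, 18], see also [12]. Deciding whether a system of strict inequalities $q_1>0,\dots,q_l>0$ with integer polynomials of degree at most two has a real solution is $\exists\mathbb R$-complete.

Indeed, the realizability of a simple planar order type is such a system. We use the following consequence.

**Lemma 4.2.** From such a system one can compute in polynomial time a form
$$f(x)=\sum_{r=1}^Rc_r\ell_r(x)^8,\qquad x\in\mathbb R^N,$$
with rational $c_r$, rational linear forms $\ell_r$ and $N+R$ odd, that has the following property. If the system is unsolvable, then $f\ge0$. If it is solvable, then $f(x)<0$ for some $x$ with positive coordinates.

*Proof.* Consider the form
$$f_0(z,s,t)=\sum_{i=1}^l\big(t^4-t^2q_i(z/t)s_i^2\big)^2-t^8. \tag{4.1}$$
If $f_0<0$, then $t\ne0$ and every square is less than $t^8$. This forces $q_i(z/t)>0$ for all $i$. Conversely, a solution $z$ gives $f_0=-1$ for $t=1$ and $s_i=q_i(z)^{-1/2}$.

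Replace each variable by the difference of two new variables. Then rewrite each monomial using
$$z_1\cdots z_8=\frac1{2^8\,8!}\sum_{e\in\{\pm1\}^8}e_1\cdots e_8\,(e_1z_1+\dots+e_8z_8)^8 .$$
A zero summand corrects the parity if necessary. □

A semialgebraic function of one variable is analytic outside a finite set [3]. Hence a norm as in Theorem 3.1 is analytic outside finitely many lines through the origin. We call its points of analyticity *regular*. Its values and derivatives at algebraic regular points are algebraic.

## Chapter 5. Polyhedral Gauges

### 5.1 A Discretization Result

**Proposition 5.1.** For polyhedral gauges given by the extreme points of their dual unit balls, the threshold problem is in NP.

*Proof.* Choose an index $j(a)\le p$ for each $a\in\overline A$. For each $a\in\underline A$ and $j\le p$, choose an extreme point $y_{aj}$ of the dual ball of $\gamma_a$. The convex polyhedral function
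$$\sum_{a\in\overline A}w_a\gamma_a(x_{j(a)}-a)+\sum_{a\in\underline A}w_a\max_j\langle a-x_j,y_{aj}\rangle$$
is at least $F(\{x_1,\dots,x_p\})$. At any given configuration, equality holds for suitable choices. So the choices form a certificate, which is checked by linear programming. □

The vectors $y_{aj}$ play the role of the dual grid points of [19].

### 5.2 Hardness on a Line

**Theorem 5.2.** On the real line with the usual distance, it is NP-hard to distinguish instances of $(P_p)$ with optimal value $0$ from instances with optimal value at least $1/2$.

*Proof.* We reduce from Partition. Given positive integers $c_1,\dots,c_N$ with $N\ge2$, it asks for signs $e_j$ with $\sum e_jc_j=0$. Put $S=\sum c_j$, choose an integer $W\ge25N$, and set
$$\Lambda=\frac{(4W(N-1)+1)S}{N}\ge2WS,\qquad s_j=j\Lambda\quad(0\le j\le N),\qquad p=N+1.$$
Let $m_j=(s_{j-1}+s_j)/2$. The existing facilities are:

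- attracting ones of weight $2W$ at $s_0$ and $s_N$, and of weight $W$ at $s_j\pm S$ for $0<j<N$;
- an attracting one of weight $1$ at $m_j$ and repulsive ones of weight $1$ at $m_j\pm c_j/2$, for $1\le j\le N$.

Let $d_j$ be the distance from $s_j$ to $X$. The triangle inequality gives
$$F(X)\ge(2W-2)\sum_jd_j-2WS(N+1)-2N\Lambda .$$
If some $d_j\ge\Lambda/10$, this is at least $((W-1)/5-3N-1)\Lambda\ge1$.

Otherwise $X$ consists of points $x_j=s_j+(-1)^jt_j$ with $|t_j|<\Lambda/10$. The heavy facilities near $s_j$ use $x_j$. A light facility at $m_j+\beta$ has distance
$$\tfrac12(x_j-x_{j-1})-\big|\beta-\tfrac12(-1)^j(t_j-t_{j-1})\big|$$
from $X$. Therefore the three facilities around $m_j$ contribute
$$-\tfrac12(x_j-x_{j-1})+\tfrac12c_j+\tfrac12\big||t_j-t_{j-1}|-c_j\big| .$$
In the total sum the constants cancel by the choice of $\Lambda$, and
$$F(X)=\tfrac12\sum_{j=1}^N\big||t_j-t_{j-1}|-c_j\big|+2W\Big(|t_0|+|t_N|+\sum_{0<j<N}(|t_j|-S)_+\Big)+\tfrac12\big(t_0-(-1)^Nt_N\big).$$
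This is at least $\frac12|\sum e_jc_j|$, where $e_j\in\{\pm1\}$ is a sign of $t_j-t_{j-1}$. If a partition exists, its signed partial sums $t_j$ give $F(X)=0$. □

*Proof of Theorem 3.1(1).* Let $\mathbb F$ contain the coordinates of the vertices. Membership in NP is Proposition 5.1.

For hardness, put the above instance on the line spanned by a vertex $e$ of the unit ball. The confinement of one new facility near each $s_j$ used only the triangle inequality, so it still holds.

The polyhedral function $\gamma(x-e)+\gamma(x+e)-2$ is non-negative. It vanishes exactly on $[-e,e]$, because $e$ is an extreme point. It is therefore at least $c\operatorname{dist}(x,[-e,e])$ for some fixed $c\in(0,2]$.

Move $x_j$ to a nearest point of the segment spanned by its heavy facilities. Per unit distance moved, this saves at least $cW$ and costs at most $6$. For $W\ge6/c$ we may thus assume that $X$ lies on the line, and Theorem 5.2 applies. □

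## Chapter 6. Norms That Are Not Polygonal

In this chapter $\gamma=|\cdot|$ is a norm as in Theorem 3.1(2), and constants $C$ depend only on this norm. If a new facility is displaced by $y$ from a site $s$, its distance to $s+b$ changes by
$$u_b(y):=|y-b|-|b| .$$

We confine one new facility near each site of a lattice. Repulsive points between neighboring sites couple their displacements. Small clusters of existing facilities then prescribe the Taylor expansion of $F$.

### 6.1 Geometrical Properties

**Lemma 6.1. (Choice of a Lattice)** There are algebraic regular unit vectors $e_1,e_2$ and an algebraic point $b_*$ with $|b_*|\le2/3$ such that:

1. Distinct points of $\mathbb Ze_1+\mathbb Ze_2$ have distance at least $0.9$. The lattice points nearest to $e_1/2$, and those nearest to $b_*$, are exactly $0,e_1$. Those nearest to $e_2/2$ are exactly $0,e_2$.
2. The gradients $\nu_1=\nabla\gamma(e_1)$ and $\nu_2=\nabla\gamma(e_2)$ are linearly independent.
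3. The points $b_*$ and $e_1-b_*$ are regular. Their gradients are $\lambda\nu_1+\beta\nu_2$ and $\lambda'\nu_1+\beta'\nu_2$, with $\lambda,\lambda'>0$ and $\beta\ne0$.

*Proof.* Since the ball is not a polygon, the Hessian of $\gamma$ is non-zero at some algebraic regular unit vector $e_1$. Its kernel is $\mathbb Re_1$. Take a unit vector $e$ with $\langle\nu_1,e\rangle=0$. Then $|ke_1+le|\ge|k|$, with strict inequality for $l\ne0$.

Applying this for $k$ odd and $l$ even, and for $k$ even and $l$ odd, proves the statements on midpoints for the lattice spanned by $e_1,e$. This lattice has minimum distance $1$.

These properties persist, with $0.9$ in place of $1$, if $e$ is replaced by a nearby algebraic regular unit vector $e_2$. We may assume $|\langle\nu_1,e_2\rangle|<1=\langle\nu_2,e_2\rangle$. Both gradients have dual norm one, so (2) follows.

Near $e_1/2$, the equation $|b|=|e_1-b|$ defines an analytic curve with tangent $e$. The derivative of $\nabla\gamma$ along it at $e_1/2$ is non-zero and orthogonal to $e_1$. It is therefore not parallel to $\nu_1$. Any algebraic point $b_*\neq e_1/2$ of the curve close enough to $e_1/2$ is suitable. □

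For regular $b$, let $Tu_b$ be the Taylor polynomial of $u_b$ of order nine at $0$. Let $\mathcal J$ be the linear span of these polynomials, and let $\|P\|$ be the sum of the absolute coefficients of $P$.

**Lemma 6.2. (Clusters)**

1. $\mathcal J$ contains the homogeneous components of its members, and all quadratic forms.
2. There are forms $J_8,J_9\in\mathcal J$ of degrees $8,9$ and a vector $v$ with $\langle\nu_1,v\rangle=J_8(v)=J_9(v)=1$.
3. There is a finite set $A_0$ of algebraic regular points of norm at most $1/3$ with the following property. For every $P\in\mathcal J$ without linear part and every $\delta\in(0,1]$, there are weights $\omega_a$ with $\sum|\omega_a|\le C\delta\|P\|$ and
$$\Big|\sum_{a\in A_0}\omega_au_{\delta a}(y)-P(y)\Big|\le C\delta^{-8}\|P\|\,|y|^{10}\qquad(|y|\le\delta/C).$$

*Proof.* We have $u_{tb}(y)=tu_b(y/t)$. Varying $t$ separates the homogeneous components, and shows that points of norm below $1/3$ suffice to span $\mathcal J$.

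The Hessians at three pairwise non-parallel points near $e_1$ are squares of pairwise non-proportional linear forms. They span all quadratic forms, which proves (1).

If all derivatives of order $8$, or all of order $9$, vanished near $e_1$, then $\gamma$ would be a polynomial there. By homogeneity it would be linear, which is false. So $\mathcal J$ contains non-zero forms of both degrees. A generic $v$ and rescaling give (2).

By density, choose algebraic $A_0$ such that the $Tu_a$ with $a\in A_0$ form a basis of $\mathcal J$. Let $\omega_a$ be the coordinates of $P(\delta y)/\delta$ in this basis. That polynomial has norm at most $\delta\|P\|$. Taylor's theorem and $u_{\delta a}(y)=\delta u_a(y/\delta)$ give (3). □

We take $v$ algebraic, and take $J_8,J_9$ to be multiples of homogeneous components of basis elements. Let $\mathbb F$ be generated by the coordinates of the chosen vectors, together with the values and derivatives up to order nine of $\gamma$ at $e_1,e_2,b_*,e_1-b_*$ and the points of $A_0$.

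For the Euclidean norm, use the standard basis, $b_*=(1/2,3/8)$ and a rational $v$. Choose $A_0$ among the rational points of rational length, which are dense. Then $\mathbb F=\mathbb Q$.

### 6.2 A Network of Links

Let $f$ be given by Lemma 4.2. We call a positive rational number *moderate* if it is computable from $f$ in polynomial time.

Take the sites $s_{ij}=je_1+ie_2$ with $1\le i\le I$ and $1\le j\le J$, where
$$I=N+R,\qquad J=2NR+I.$$
Both numbers are odd. There are $N$ *input rows*, one for each variable $x_k$, and $R$ *output rows*, one for each form $\ell_r$. For displacements $y=(y_{ij})$ put
$$m=|y|:=\max_{i,j}|y_{ij}|,\qquad \xi_{ij}=(-1)^{j-1}\langle\nu_1,y_{ij}\rangle,\qquad \eta_{ij}=(-1)^{i-1}\langle\nu_2,y_{ij}\rangle .$$
By Lemma 6.1(2), the pair $\xi_{ij},\eta_{ij}$ determines $y_{ij}$.

**Links.** Each pair $s,s'$ of horizontally or vertically adjacent sites has one *link point* $z$. Its *mismatch* is $u_{z-s}(y_s)-u_{z-s'}(y_{s'})$.

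For a *plain* link, $z$ is the midpoint. The linear part of the mismatch then vanishes exactly if $\xi_{i,j+1}=\xi_{ij}$, or $\eta_{i+1,j}=\eta_{ij}$, respectively. For a *skew* horizontal link, $z=s_{ij}+b_*$, and the corresponding equation is
$$\lambda'\xi_{i,j+1}=\lambda\xi_{ij}+(-1)^{i+j}(\beta\eta_{ij}+\beta'\eta_{i,j+1}). \tag{6.1}$$

**Conditions.** A *condition* is a linear equation in a single displacement. We impose the following ones.

- Each output row $i$ has the condition $\xi_{i1}=0$.
- The first $2NR$ columns form consecutive pairs $j,j+1$, one for each $(r,k)$. In the input row $i$ of $x_k$, impose $\eta_{ij}=t_{rk}\xi_{ij}$ and $\eta_{i,j+1}=0$. In the output row of $\ell_r$, the link between these two columns is skew.
- The last $I$ columns are assigned bijectively to the rows. The intersection of a row with its column is its *reading site*. There we impose $\langle\nu_2,y_{ij}\rangle=\langle\nu_2,v\rangle\langle\nu_1,y_{ij}\rangle$, which means $y_{ij}=(-1)^{j-1}\xi_{ij}v$.

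All other links are plain.

Consider the linearized link equations, the conditions, and the equations $\xi_{i1}=x_k$ for the input rows. This is a square linear system. It determines in turn the input rows, the first $2NR$ columns, the output rows and the last columns. It therefore has a unique solution $y=Lx$.

By (6.1), the output row of $\ell_r$ ends with a linear combination of the $t_{rk}x_k$ whose coefficients are non-zero. Choose $t_{rk}\in\mathbb F$ so that this combination is $\ell_r(x)$.

Define three polynomials in $y$:

- $E^2$ is the sum of the squared residuals of the conditions, and $E\ge0$.
- $G_8$ is the sum of $c_rJ_8(y_{ij})$ over the reading sites of the output rows.
- $G_9$ is the sum of $(-1)^{j-1}J_9(y_{ij})$ over the reading sites of the input rows.

Then
$$G_8(Lx)=f(x),\qquad G_9(Lx)=\sum_kx_k^9. \tag{6.2}$$

**Barriers.** Let $\rho>0$. At each end $s$ of a row or column, let $b\in\{\pm e_1/2,\pm e_2/2\}$ point outward. The *barrier term* is $(-u_b(y_s)-\rho')_+$, where $\rho'=0$ at the left ends of input rows and $\rho'=\rho$ elsewhere.

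Let $D$ be the sum of all absolute mismatches and all barrier terms.

**Lemma 6.3.** There is a moderate $K\ge1$, independent of $\rho$, such that $|Lx|\le K\|x\|_\infty$ and the following holds for $m\le1/(2K)$. If $x_k=(\xi_{i1})_+$ in the input rows, then
$$m\le2K(\rho+D),\qquad |y-Lx|\le K(D+E+m^2). \tag{6.3}$$

*Proof.* Each mismatch, and each function $u_b$ in a barrier, differs from its linear part by at most $Cm^2$.

Because $I$ and $J$ are odd, the linear parts of $u_b$ at the left, right, lower and upper ends are $\xi_{i1}$, $-\xi_{iJ}$, $\eta_{1j}$ and $-\eta_{Ij}$. The barriers thus bound $\eta_{1j}$ from below and $\eta_{Ij}$ from above. With the vertical links, all $|\eta_{ij}|$ are at most a moderate multiple of $\rho+D+m^2$.

Up to an error of this size, $\xi_{iJ}$ is a positive multiple of $\xi_{i1}$, by (6.1). The factor and its reciprocal have moderate bounds. The two barriers of the row therefore bound all $|\xi_{ij}|$ in the same way. Hence $m\le K(\rho+D+m^2)$, which gives the first inequality.

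In input rows, $(-\xi_{i1})_+\le D+Cm^2$. So $y$ satisfies the square system defining $Lx$ with residuals at most $D+E+Cm^2$. By Cramer's rule its inverse has a moderate bound, which gives the remaining claims. □

Choose a moderate $K_1$ such that
$$|G_k(y)-G_k(y')|\le K_1m^{k+1}\qquad(k=8,9)$$
whenever $|y|\le m\le1/(2K)$ and $|y-y'|\le2Km^2$. Put
$$H=(2K)^9(K_1+2),\qquad G=E^2+G_8+HG_9 .$$
By Lemma 6.2, $G=\sum_sG_s(y_s)$ with polynomials $G_s\in\mathcal J$ that have no linear part.

### 6.3 Construction of the Location Problem

For each barrier we add a further site, called an *anchor*. It lies on the segment from $s+b$ to $s+2b$, at distance $|b|-\rho'$ from $s+b$. Let $X^0$ be the set of all sites, including the anchors. Put $p=|X^0|$.

Fix a moderate $\tau\le1/(2K)$, smaller than a suitable constant depending on the norm. Put $\sigma=\tau/(8p)$ and choose an integer $W>60p/\tau$. The parameters $\delta$ and $\rho\le\tau$ are fixed later. The existing facilities are as follows.

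1. **Wells.** Each lattice site $s$ has attracting facilities of weight $W$ at $s\pm\sigma e_1$. Each anchor carries an attracting facility of weight $2W$.
2. **Links.** Each link point $z$ is repulsive with weight $2$. The points $(s+z)/2$ and $(s'+z)/2$ are attracting with weight $1$.
3. **Barriers.** Each point $s+b$ belonging to a barrier is repulsive with weight $1$.
4. **Clusters.** For each lattice site $s$, define
$$V_s=W(u_{\sigma e_1}+u_{-\sigma e_1})+\sum_b(u_{b/2}-u_b),$$
where $s+b$ runs over the link points of $s$. The triangle inequality gives $V_s\ge0=V_s(0)$, so $V_s$ has no linear part. Apply Lemma 6.2(3) to $G_s-TV_s$. Place a facility of signed weight $\omega_a$ at $s+\delta a$ for each $a\in A_0$.

Put $\alpha=F(X^0)$ and
$$\Phi(y)=\sum_s\Big(V_s(y_s)+\sum_{a\in A_0}\omega_a u_{\delta a}(y_s)\Big),$$
where the weights $\omega_a$ depend on $s$.

Each $u_b$ is $1$-Lipschitz. By Lemma 6.2(3) and Taylor's theorem for $V_s$, there is a moderate $K_2$, independent of $\delta$ and $\rho$, such that the total absolute cluster weight is at most $K_2\delta$ and
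$$\Phi(y)\ge-K_2\delta m\quad\text{for all }y,\qquad |\Phi(y)-G(y)|\le K_2\delta^{-8}m^{10}\quad\text{for }m\le\delta/K_2. \tag{6.4}$$
Fix a moderate $\delta<1/(4KK_2)$.

**Lemma 6.4. (Confinement)** If $F(X)\le\alpha$, then $X$ has exactly one point within distance $\tau$ of each site. For every configuration of this form,
$$F(X)-\alpha\ge\zeta+D+\Phi(y), \tag{6.5}$$
where $\zeta$ is the total displacement from the anchors. Equality holds if $\zeta=0$.

*Proof.* Attach each existing facility outside the wells to its own site, or to one of its two sites. It lies within distance $1$ of that site, and each site receives total absolute weight at most $15$. If $d_s$ is the distance from $s$ to $X$, then
$$F(X)-\alpha\ge(2W-15)\sum_sd_s-p(4W\sigma+30).$$
If some $d_s>\tau$, the right side exceeds $W\tau/2-30p>0$. The $p$ neighborhoods are disjoint, so the first claim follows.

By Lemma 6.1(1) and the smallness of $\tau$, each link point and barrier point uses the facility of one of its two sites. Every other existing facility uses the facility of its own site.

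The identity $-2\min\{u,u'\}=|u-u'|-u-u'$ shows that a link contributes a constant, its absolute mismatch, and the terms $u_{b/2}-u_b$ of its two sites. If an anchor is occupied exactly, its barrier point contributes a constant plus the barrier term. This proves equality for $\zeta=0$.

Moving a facility onto its anchor decreases $F$ by at least $2W-1\ge1$ times the distance moved. This gives (6.5). □

### 6.4 Optimality Conditions

**Proposition 6.5.** For a suitable moderate $\rho$, the following statements hold.

1. Let $\mu\ge0$ satisfy $f(x)\ge-\mu\|x\|_\infty^8$ for all $x\ge0$. Then every $X$ with $F(X)<\alpha$ has a point at distance less than $\mu$ from each site. In particular, $X^0$ is optimal if $f\ge0$.
2. If $f(x)<0$ for some $x$ with positive coordinates, then $X^0$ is not locally optimal.

*Proof.* (1) Let $0<m\le\tau$. We distinguish three cases.

*Case $m\ge4K\rho$.* By (6.3), $D\ge m/(4K)$. By (6.4) and the choice of $\delta$, we get $D+\Phi>0$.

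In the other two cases $m<4K\rho$. We choose $\rho$ so small that all the estimates below hold for such $m$. This is a finite list of moderate upper bounds on $\rho$.

*Case $m<4K\rho$ and $D+E\ge m^2$.* Then $D+E^2\ge m^4/4$. The quantities $|G_8|$, $H|G_9|$ and $|\Phi-G|$ are at most a moderate multiple of $m^8$. Again $D+\Phi>0$.

*Case $m<4K\rho$ and $D+E<m^2$.* Take $x\ge0$ as in Lemma 6.3. Then
$$|y-Lx|\le2Km^2\le m/2,\qquad m/(2K)\le\|x\|_\infty\le m .$$
By (6.2), (6.4) and the definitions of $K_1$ and $H$,
$$
\begin{aligned}
D+\Phi&\ge f(x)-K_1m^9+H\big((m/2K)^9-K_1m^{10}\big)-K_2\delta^{-8}m^{10}\\
&\ge m^9-\mu m^8 .
\end{aligned}
$$

For $m=0$ we have $D+\Phi=0$. Thus $F(X)<\alpha$ is possible only in the third case. There (6.5) gives $m<\mu$ and $\zeta<\mu m^8\le\mu$.

(2) Apply the inverse function theorem to the square system of Section 6.2, with the exact mismatches in place of their linear parts. For small $t>0$ it gives displacements
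$$y(t)=tLx+O(t^2)$$
at which all mismatches vanish and $E=0$.

At the left end of an input row, $u_b=tx_k+O(t^2)>0$. All other barriers have slack $\rho$. So $D=0$. With the anchors occupied exactly, (6.2), (6.4) and (6.5) give
$$F(X)-\alpha=t^8f(x)+O(t^9)<0 .$$
These configurations converge to $X^0$. □

*Proof of Theorem 3.1(2).* All coordinates and weights, and $\alpha$, lie in $\mathbb F$ and are computable in polynomial time. Hardness follows from Theorem 4.1, Lemma 4.2 and Proposition 6.5.

For membership, introduce variables for the new facilities, for all their distances to existing facilities, and for the minima $d_a(X)$. The graph of the norm is a fixed semialgebraic set. Hence the question is an existential sentence of polynomial length. □

### 6.5 Example

The construction also gives an unconditional obstruction to discretization.

**Corollary 6.6.** There are rational instances in the Euclidean plane, of size polynomial in $k$, with a rational configuration $X^0$ that is not optimal, although every better configuration lies within Hausdorff distance $2^{8-2^{k+2}}$ of it.

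*Proof.* Use the solvable system
$$z_0<\tfrac12,\qquad z_j>0\quad(0\le j\le k),\qquad z_j<z_{j-1}^2\quad(1\le j\le k),$$
listing $z_k>0$ twice. Suppose that (4.1) is negative, and scale to $t=1$. Then $0<z_k<2^{-2^k}$. For one of the two copies, $(1-z_ks_i^2)^2<1/2$, so $s_i^2>2^{2^k-2}$.

Since $f_0\ge-t^8$, Proposition 6.5(1) applies with $\mu=2^{8-2^{k+2}}$. Part (2) shows that $X^0$ is not optimal. □

In particular, every rational improvement of $X^0$ needs exponentially many digits in $k$.

## Chapter 7. An Algorithm for Locating Several Facilities

In this chapter $\|\cdot\|$ is the Euclidean norm, and constants $C$ depend only on $n$ and $\kappa$. We write
$$F_\varepsilon=(1+\varepsilon)g-(1-\varepsilon)h .$$

### 7.1 Reduction to Candidate Sites

**Lemma 7.1.** Under the assumptions of Theorem 3.2, one can compute in polynomial time a finite rational set $Z$ with
$$\min_{X\subseteq Z}F_{\varepsilon/2}(X)\le\inf_YF_\varepsilon(Y).$$

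*Proof.* The case $|A|=1$ is trivial. Let $\delta$ and $\Delta$ be positive rational lower and upper bounds for the distances within $A$. Put
$$\eta=\frac{\varepsilon}{12\kappa^2},\qquad r_0=\frac{\eta\delta}{\kappa^2},\qquad R_0=\frac{3\kappa^2\Delta}{\varepsilon},\qquad r_1=\kappa^2(R_0+\Delta).$$
For each $a\in A$, include in $Z$ the point $a$ and a point $a'$ at distance $\eta\delta$ from it. For each power of two $r\in[r_0,2r_1]$, also include a grid that approximates the ball of radius $r$ about $a$ within $\eta r/2$.

Suppose that $Y$ has a point within $R_0$ of $A$. Points of $Y$ farther than $r_1$ from $A$ are then unused and can be deleted. Let $y$ be a remaining point, at distance $t$ from its nearest $a\in A$.

- If $t\ge r_0$, move $y$ to a grid point within $\eta t$.
- If $t<r_0$, move $y$ to $a$ when $a$ is attracting, and to $a'$ when it is repulsive.

In the second case the gauge distance from $a$ does not change unfavorably. Every other gauge distance, in either case, changes by a relative amount at most $4\kappa^2\eta=\varepsilon/3$. The resulting $X$ satisfies $F_{\varepsilon/2}(X)\le F_\varepsilon(Y)$.

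Now suppose that all of $Y$ is farther than $R_0$ from $A$. Let $W=\sum w_a$. Moving all existing facilities to one point of $A$ changes $F$ by at most $\kappa W\Delta$. The new objective is positively homogeneous about that point and bounded below, so it is non-negative. Hence
$$F_\varepsilon(Y)\ge-\kappa W\Delta+\varepsilon WR_0/\kappa=2\kappa W\Delta\ge F_{\varepsilon/2}(\{a\})\qquad(a\in A).\qquad\square$$

### 7.2 A Randomly Tilted Grid

Put $c=2\sqrt n$. Scale so that distinct points of $Z\cup A$ have distance greater than $c$. Let all these points have norm at most $2^{L-3}$.

Let $\Theta$ be the identity matrix plus a matrix with independent entries, uniform in $[-\frac1{2n},\frac1{2n}]$. Then $\|\Theta\|\le3/2$ and $\|\Theta^{-1}\|\le2$. Put
$$\pi(x)=\Theta x+v,$$
where $v$ is independent of $\Theta$ and uniform in $[2^{L-1},3\cdot2^{L-1})^n$.

A *cell of side $s$*, for $s$ a power of two, is the preimage under $\pi$ of a dyadic cube of side $s$. Its diameter is at most $cs$. All points of $Z\cup A$ lie in one *root* cell of side $2^{L+1}$.

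For such points, let $s_i(x,y)$ be the largest power of two for which $\pi_i(x)$ and $\pi_i(y)$ lie in different dyadic intervals of that length. Put $s(x,y)=\max_is_i(x,y)$. Given $\Theta$, the variable $s_i$ depends only on $v_i$, and
$$\Pr\big(s_i(x,y)\ge t\mid\Theta\big)\le2\|x-y\|/t. \tag{7.1}$$

Fix a power of two $\rho\le1/(4c)$. Let $Q(a,x)$ be the cell of side $\rho\,s(a,x)$ containing $x$, and put $Q(a,a)=\{a\}$. All points $x'$ of this cell satisfy $Q(a,x')=Q(a,x)$.

For a finite set $S$, let $\operatorname{ext}S$ consist of the points of $S$ that minimize or maximize some $\pi_i$. Almost surely there are at most $2n$ of them. For a configuration $X\subseteq Z$ define
$$
\begin{aligned}
d_a^+(X)&=\min\{\gamma_a(x-a):x\in X,\ x\in\operatorname{ext}(X\cap Q(a,x))\},\\
d_a^-(X)&=\min\{\gamma_a(z-a):x\in X,\ z\in Z\cap Q(a,x)\}.
\end{aligned}
$$
Clearly $d_a^-\le d_a\le d_a^+$.

**Theorem 7.2. (Two-Sided Estimate)** For every fixed configuration $X\subseteq Z$ and every $a\in A$,
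$$\mathbb E\big[d_a^+(X)-d_a^-(X)\big]\le C\rho\log(1/\rho)\,d_a(X).$$

*Proof.* Write $d=d_a(X)$. If $d=0$, both estimates vanish, so assume $d>0$.

**The lower estimate.** Let $s^*$ be the maximum of $s(a,z)$ over $z\in Z$ with $\|z-a\|\le\kappa d$. If $s^*\ge t$, then some $\pi_i(a)$ lies within $2\kappa d$ of a multiple of the least power of two that is at least $t$. Hence $\Pr(s^*\ge t)\le Cd/t$.

The point $z$ attaining $d_a^-$ is one of these points. It lies within $c\rho s^*$ of a point of $X$. Thus $d-d_a^-\le\min\{d,C\rho s^*\}$, and
$$\mathbb E[d-d_a^-]\le\int_0^d\min\{1,C\rho d/t\}\,dt\le C\rho\log(1/\rho)\,d. \tag{7.2}$$

**The upper estimate.** Fix $x\in X$ attaining $d$, and put $e=d_a^+-d$. For every $y\in X$, an extreme point of $X\cap Q(a,y)$ gives
$$d_a^+\le\gamma_a(y-a)+C\rho\,s(a,y). \tag{7.3}$$
In particular, $e\le C\rho\,s(a,x)$. The event $\rho\,s(a,x)\le d$ therefore contributes at most a bound of the form (7.2).

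It remains to sum over the coordinates $i$ and the powers of two $s>d/\rho$, on the events
$$s(a,x)=s_i(a,x)=s .$$
Let $\theta$ be the $i$-th row of $\Theta$, with its sign chosen so that $\langle\theta,a-x\rangle>0$. Call $y\in X$ *beyond* if $\langle\theta,y-a\rangle\ge0$. Let $y$ be a point beyond that is nearest to $x$, if one exists. It depends on $\Theta$ but not on $v$.

*Case 1: $\|y-x\|\le c\rho s$.* Put $R=\max\{d,\|y-x\|\}$. Then $R\le c\rho s\le s/4$.

A multiple of $s$ separates $\pi_i(x)$ from $\pi_i(a)$. Both $\pi_i(a)$ and $\pi_i(y)$ lie on the same side of this multiple, within distance $2R$ of it. So they share a dyadic interval of length at most $4R$, and $s_i(a,y)\le4R$. By (7.3), applied to both $x$ and $y$,
$$e\le CR+C\sum_{j\ne i}\min\{s,s_j(a,y)\}.$$
Given $\Theta$, the right side is independent of the event $s_i(a,x)=s$. By (7.1), its conditional expectation is at most $CR\log(s/R)$. This case contributes at most
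$$C\sum_{s\ge R/(c\rho)}\frac ds\,R\log\frac sR\le C\rho\log(1/\rho)\,d .$$

*Case 2: no point beyond lies within $c\rho s$ of $x$.* Consider the deterministic sets
$$S=\{u:x+u\in X,\ \|u\|\le c\rho s\},\qquad \mathcal K=\{\vartheta:\langle\vartheta,u\rangle\le2\kappa d\ \text{ for all }u\in S\}.$$
In the present case $\theta\in\mathcal K$. Define
$$\omega(\vartheta)=\max\{\|u\|:u\in S,\ \langle\vartheta,u\rangle\ge0\}\quad\text{for }\vartheta\in\mathcal K,$$
and $\omega=0$ outside $\mathcal K$. The point of $X\cap Q(a,x)$ that maximizes $\langle\theta,\cdot\rangle$ shows that $e\le\kappa\,\omega(\theta)$.

Suppose that $\omega(\vartheta)>t$, attained at $u$. Moving $\vartheta$ by $\eta=2\kappa d/t$ in the direction of $u$ leaves $\mathcal K$. Since $\mathcal K$ is convex, one of the $2n$ coordinate steps of length $\sqrt n\,\eta$ also leaves $\mathcal K$.

On each coordinate line, the points of $\mathcal K$ from which a given such step leaves $\mathcal K$ have total length at most $\sqrt n\,\eta$. The $i$-th row of $\Theta$ and its negative are each uniform in a cube of side $1/n$. Consequently
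$$\Pr(\omega(\theta)>t)\le Cd/t,\qquad \mathbb E\,\omega(\theta)\le Cd\big(1+\log(\rho s/d)\big).$$
Using (7.1) conditionally on $\Theta$, this case contributes at most
$$C\sum_{s>d/\rho}\frac ds\,d\Big(1+\log\frac{\rho s}d\Big)\le C\rho d .\qquad\square$$

### 7.3 Solving the Approximate Problem

Define
$$\widehat F(X)=\sum_{a\in\overline A}w_ad_a^+(X)-\sum_{a\in\underline A}w_ad_a^-(X)\ \ge\ F(X).$$

**Proposition 7.5.** For fixed $\pi$, the function $\widehat F$ can be minimized over all configurations in $Z$ in time polynomial in the input size and in $(|Z|+1)^{\rho^{-n}}$.

*Proof.* Use the tree of cells that meet $Z\cup A$, from the root down to side $1$. It has at most $|Z\cup A|(L+2)$ nodes. Each leaf contains one point of $Z\cup A$.

The *inner boxes* of a cell $U$ of side $s$ are its subcells of side $\rho s$. Its *outer boxes* are the inner boxes of the siblings of $U$ and of the siblings of its ancestors. They partition the complement of $U$ in the root. For $a\in U$ and $x\notin U$, the outer box containing $x$ is exactly $Q(a,x)$.

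Call an outer box *near* if its maximum-norm distance from $U$, in the coordinates $\pi$, is at most $8\kappa^2cs$. Outer boxes are disjoint dyadic cells of side at least $\rho s$. Hence only $C\rho^{-n}$ of them are near.

A *state* of $U$ records $|X\cap U|$ and the set $\operatorname{ext}(X\cap Q)$ for every inner box and every near outer box $Q$. There are at most $(p+1)(|Z|+1)^{C\rho^{-n}}$ states.

Suppose that $U$ contains no point of $X$ but its parent does. For $a\in U$, an occupied box within the parent gives
$$d_a^-\le d_a^+\le2\kappa cs .$$
Every point of an outer box that is not near has gauge distance greater than $4\kappa cs$ from $a$. So the state of $U$ determines $d_a^+$ and $d_a^-$. An existing facility in an occupied leaf contributes zero.

For each state of an occupied cell, we compute the least contribution of the existing facilities in that cell. To do so, enumerate the counts and inner data of its children that agree with the state. Agreement can be checked because the extreme points of a union are determined by those of its parts.

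Every near outer box of a child is either an inner box of a sibling or a near outer box of the parent. Thus the complete state of each child is now known. Add the stored values for occupied children and the directly computed values for empty ones.

At a leaf, we check directly whether the inner data and the count are realizable. Induction up the tree proves correctness. At the root we minimize over the states with count between $1$ and $p$. □

**Algorithm 7.4** (Approximate solution of $(P_p)$).

**Input:** the existing facilities with their weights and gauges, and $p,\varepsilon$.

**Output:** a configuration $X$.

1. Compute $Z$ by Lemma 7.1, unless candidate sites are given.
2. Choose $\rho$ so that the factor $C\rho\log(1/\rho)$ in Theorem 7.2 is at most $\varepsilon/16$.
3. Draw $\pi$.
4. Return a minimizer of $\widehat F$, computed by Proposition 7.5.

*Proof of Theorem 3.2.* Let $Y\subseteq Z$ minimize $F_{\varepsilon/2}$. By Theorem 7.2 and Markov's inequality, with probability at least $3/4$,
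$$\widehat F(Y)\le F_{\varepsilon/4}(Y).$$
The output satisfies $F(X)\le\widehat F(X)\le\widehat F(Y)$. Lemma 7.1 then gives the assertion.

It remains to account for finite precision. Round the gauge values up for attracting facilities and down for repulsive ones, with relative error at most $\varepsilon/16$. The inequality $F\le\widehat F$ persists, and the near boxes still determine the estimates. The extra error fits into the gap between $F_{\varepsilon/4}$ and $F_{\varepsilon/2}$.

The algorithm uses $\pi$ only through the cells of side $\rho$ containing the points of $Z\cup A$, and through the coordinate orders of these points. Each coordinate, and each coordinate difference of two distinct points, has density at most $C$. So polynomially many random bits determine all this information with probability at least $3/4$. If they do not, return an arbitrary configuration. The overall success probability is at least $1/2$. □

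The exponent of the running time is $O\big((\varepsilon^{-1}\log(2/\varepsilon))^n\big)$.

## Chapter 8. Conclusion

For several semi-obnoxious facilities, the distinction between polyhedral and round distances made in [19] is also a boundary between complexity classes. Among semialgebraic planar norms, the polygonal ones give NP-complete problems and all others give $\exists\mathbb R$-complete problems, with data in a fixed number field. In fixed dimension, under the assumptions of Theorem 3.2, allowing the error $\varepsilon(g+h)$ makes the problem solvable in randomized polynomial time.

We have not extended the dichotomy to asymmetric gauges or to higher dimensions. It also remains open whether rational data suffice for hardness under every non-polygonal semialgebraic norm, and whether the exponent of the approximation scheme can be made independent of $\varepsilon$.
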